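# Learning rotations with minimax regret for every loss budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of learning a rotation of $\mathbb R^n$ online, as a function of the loss $L$ of the best rotation, up to a factor $1+O(1/n)$ that is uniform in $L\ge0$. The minimax regret lies between $(n-1)f(L/(n-1))-\frac12$ and $nf(L/n)$. Here $f$ is given by an explicit one-dimensional optimization problem, $f(0)=1$, and $f(\lambda)=\sqrt\lambda+\frac\pi2-1+O(\lambda^{-1/2})$. Earlier work identified only the order $\sqrt{nL}+n$. Our upper bound is achieved by a reweighted least squares update that takes $O(n^2)$ time per trial. For large $L$, the known gradient descent algorithm is worse by a factor approaching $\sqrt2$ or more, whatever its step size. We also show that as $n\to\infty$, a single algorithm that is not told $L$ comes within a factor $1+o(1)$ of the minimax regret for all $L$ at once.

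## 1 Introduction

In online learning of rotations, a learner repeatedly receives a unit vector, rotates it, and pays half the squared distance to a target that is revealed afterwards. Its regret is its total loss minus the loss $L$ of the best single rotation. The problem was posed by Smith and Warmuth [SW08]. When the data nearly fit a rotation, $L$ is much smaller than the number of trials $T$, so one wants guarantees in terms of $L$.

The main theorem of Hazan, Kale and Warmuth [HKW10a] states an expected regret of $O(\sqrt{nL})$ for $L\ge16n$, in $O(n^3)$ time per trial. The constant given there is 4. In a corrigendum [HKW10b], the authors pointed out that their perturbation does not have the density used in the analysis. They replaced the algorithm by gradient descent with lazy projections, which has regret $\sqrt{nT}$ [HKW16]. Nie [Nie15] analyzed gradient descent in terms of $L$ and obtained the order $\sqrt{nL}+n$. More recently, Jiang et al. [JMMM26] gave adaptive algorithms for the spectral norm ball, with bounds that depend on the second moment matrix of the gradients rather than on $L$. Mayo [May26] found minimax small-loss rates for the vector problem on $\ell_p$ balls. To our knowledge, the minimax regret for rotations with a loss budget was known only up to a constant factor.

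We reduce this factor to $1+O(1/n)$ for every budget, from the noise-free case through $L\approx n$ to $L\gg n$. In particular, our algorithm has regret at most $\sqrt{nL}+n$ for all $L\ge0$. A sharper analysis of gradient descent could not give this, because with any fixed step size its worst-case regret is at least $\sqrt{2nL}-n/4$.

Our algorithm predicts as in ridge regression, but it adds an instance to the covariance matrix only when the prediction would leave the unit ball. The analysis reduces the matrix game to $n$ copies of a scalar dynamic program. The reduction is lossless provided that the derivative of the scalar value function is concave in the *reciprocal* of its argument. Our main technical step shows that the dynamic program preserves this property. The optimal trajectory of the same program then tells the adversary how to play.

Several ingredients come from elsewhere. The update is related to the forecaster of Vovk [Vov01] and Azoury and Warmuth [AW01], and to its weighted version by Moroshko and Crammer [MC13]. The potential modifies the standard variational formula for the trace norm (see [AEP08]). The first phase of our adversary adapts the orthogonal moves of Abernethy et al. [ABRT08]. Minimax play under a loss budget was studied for experts in [AWY08].

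**Outline of paper:** Section 2 states the problem and the results, describes the scalar problem, and proves the lower bound for gradient descent. Section 3 presents and analyzes the algorithm, and Section 4 constructs the adversary. The appendices solve the scalar problem, estimate $f$, and treat an unknown budget.

## 2 Preliminaries and Problem Statement

### 2.1 Notation.

Throughout, $n\ge2$, and $\mathcal{SO}(n)$ is the group of orthogonal $n\times n$ matrices with determinant one. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for the standard basis vectors, and $\mathbf A\bullet\mathbf B=\mathrm{Tr}(\mathbf A^\top\mathbf B)$. Scalar functions act on symmetric matrices through their eigenvalues. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Running times count operations on real numbers.

### 2.2 Online Learning of Rotations with a Loss Budget.

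We use the protocol of [HKW10a]. In trial $t=1,\dots,T$:

1. The learner sees a unit vector $\mathbf x_t$.
2. It chooses $\mathbf R_t\in\mathcal{SO}(n)$, possibly at random.
3. It sees a unit vector $\mathbf y_t$ and pays $L_t(\mathbf R_t)$, where
$$L_t(\mathbf R)=\tfrac12\|\mathbf R\mathbf x_t-\mathbf y_t\|^2=1-(\mathbf y_t\mathbf x_t^\top)\bullet\mathbf R.$$

With $\mathbf S_t=\sum_{\tau\le t}\mathbf y_\tau\mathbf x_\tau^\top$, a fixed rotation $\mathbf R$ has total loss $T-\mathbf S_T\bullet\mathbf R$. Let
$$\mathrm{Regret}_T=\sum_{t=1}^TL_t(\mathbf R_t)-\min_{\mathbf R\in\mathcal{SO}(n)}\sum_{t=1}^TL_t(\mathbf R).$$
A finite sequence of examples *has budget $L$* if some rotation has total loss at most $L$ on it. The minimax regret is the infimum over algorithms of the supremum of $\mathbf E[\mathrm{Regret}_T]$ over such sequences.

### 2.3 Main Result.

We first define $f$. For $\varepsilon\in(0,1]$, put
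$$a=1+\varepsilon,\qquad\theta_0=\frac1{2\varepsilon},\qquad\theta_*=\frac1{a\varepsilon},\qquad K(\theta,s)=\frac s2+\frac1{2s}-\frac{s^2}{2\theta}-\varepsilon .$$
A *chain* from $\theta\ge\theta_0$ is a sequence $\theta=s_0\le s_1\le\dots\le s_m$, where $m\ge0$ and $s_j\le1/\varepsilon$ for $j\ge1$. Its *value* is
$$\sum_{j=1}^mK(s_{j-1},s_j)+\frac{a^2s_m}2 .$$
Let $\Psi(\theta)$ be the supremum of the values of chains from $\theta$, and define
$$b(\varepsilon)=\Psi(\theta_0),\qquad f(\lambda)=\inf_{0<\varepsilon\le1}\{\varepsilon\lambda+b(\varepsilon)\}\quad(\lambda\ge0).\tag{1}$$

**Theorem 1** *For every $L\ge0$ there is a randomized online algorithm, running in $O(n^2)$ time per trial, such that on every sequence with budget $L$,*
$$\mathbf E[\mathrm{Regret}_T]\le n\,f(L/n).$$

The lower bound is the same expression in one dimension less, up to an additive $\frac12$.

**Theorem 2** *For every $L\ge0$ and every online algorithm, there is a sequence with budget $L$ on which*
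$$\mathbf E[\mathrm{Regret}_T]\ \ge\ (n-1)\,f\Big(\frac L{n-1}\Big)-\frac12\ \ge\ \Big(1-\frac3{2n}\Big)\,n\,f(L/n).$$

The following estimates are proved in Appendix B.

**Proposition 3** *The function $f$ is nondecreasing and concave, and*
$$\tfrac12+\sqrt{\lambda+\tfrac14}\ \le\ f(\lambda)\ \le\ \min\Big\{1+\lambda,\ \sqrt{\lambda+\tfrac12}+\tfrac\pi2-1\Big\}\ \le\ 1+\sqrt\lambda .$$
*Moreover, $f(\lambda)=\sqrt\lambda+\frac\pi2-1+O(\lambda^{-1/2})$ as $\lambda\to\infty$.*

Theorem 1 uses $L$ to set one parameter. In high dimension this knowledge is not needed, as we show in Appendix C.

**Theorem 4** *For every $\delta\in[1/n,1/2]$ there is an algorithm, given neither $L$ nor $T$, that runs in $O(n^2\delta^{-1}\log(1/\delta))$ time per trial and has the following guarantee. On every sequence, if $L$ is the loss of the best rotation, then*
$$\mathbf E[\mathrm{Regret}_T]\le\Big(1+O\Big(\delta+\sqrt{\log(1/\delta)/n}\Big)\Big)\,n\,f(L/n).$$

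For $n\ge4$, the choice $\delta=n^{-1/2}$ gives the factor $1+O(\sqrt{\log n/n})$ in $O(n^{5/2}\log n)$ time per trial.

### 2.4 Solving the Scalar Problem.

Two properties of $\Psi$ follow directly from its definition:
$$\Psi(\theta)\ge\frac{a^2\theta}2\quad(\theta\ge\theta_0),\qquad\qquad\Psi(\theta)\ge K(\theta,s)+\Psi(s)\quad(\theta_0\le\theta\le s\le1/\varepsilon).\tag{2}$$
The next lemma is what allows us to pass from scalars to matrices.

**Lemma 5** *The function $\Psi$ is finite and continuously differentiable on $[\theta_0,\infty)$, and $\Psi(\theta)=a^2\theta/2$ for $\theta\ge\theta_*$. The function $G(\mu)=2\Psi'(1/\mu)$ is concave on $(0,2\varepsilon]$.*

For the lower bound, the adversary must be able to realize an optimal chain. A *schedule* consists of numbers $s_1\ge1$ and $c_1,\dots,c_m\in[0,1]$. It determines a sequence $s_j$, a *cost* $\ell$ and a *reward* $r$ by
$$s_{j+1}=\sqrt{s_j^2+2c_js_j+1},\qquad\ell=s_1^2+m-s_{m+1},\qquad r=s_{m+1}-\sum_{j=1}^mc_j.\tag{3}$$
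Since $s_{j+1}\le s_j+1$, we have $\ell\ge s_1^2-s_1\ge0$.

**Lemma 6** *For each $\varepsilon\in(0,1]$ there is a schedule whose cost $\ell(\varepsilon)$ and reward $r(\varepsilon)$ satisfy $r(\varepsilon)=\varepsilon\ell(\varepsilon)+b(\varepsilon)$. These schedules can be chosen so that $\ell(\varepsilon)$ takes every value in $[0,\infty)$.*

Both lemmas are proved in Appendix A.

### 2.5 The suboptimality of gradient descent.

Gradient descent with lazy projections [HKW16] maintains a matrix $\mathbf W$, initially zero. In trial $t$ it projects $\mathbf W$ in Frobenius norm onto $\{\mathbf W:\|\mathbf W\mathbf x_t\|\le1\}$. It then predicts a random unit vector with mean $\mathbf W\mathbf x_t$ and adds $\eta\,\mathbf y_t\mathbf x_t^\top$ to $\mathbf W$.

**Theorem 7** *For every step size $\eta>0$ and every $L>0$, the supremum of the expected regret of this algorithm over sequences with budget $L$ is at least $\sqrt{2nL}-n/4$.*

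**Proof:** When $\mathbf x_t=\mathbf e_i$, the projection normalizes column $i$ if its length exceeds one, and changes nothing else. Let $\mathbf u(\beta)=\cos\beta\,\mathbf e_1+\sin\beta\,\mathbf e_2$. For small $\gamma>0$, put $\beta=\gamma+\arcsin(\eta^{-1}\sin2\gamma)$. Then $\mathbf u(\gamma)+\eta\mathbf u(-\beta)$ is a positive multiple of $\mathbf u(-\gamma)$, of length greater than one.

First present each of the examples $(\mathbf e_1,\mathbf u(\gamma)),(\mathbf e_2,\mathbf e_2),\dots,(\mathbf e_n,\mathbf e_n)$ exactly $\lceil1/\eta\rceil$ times. The learner's expected loss is $n\sum_{j\ge0}\max\{1-j\eta,0\}\ge n/(2\eta)$. The loss of the identity matrix tends to zero with $\gamma$.

Then alternate $(\mathbf e_1,\mathbf u(-\beta))$ and $(\mathbf e_1,\mathbf u(\beta))$ for as long as the total loss of the identity stays at most $L$. The learner's mean prediction alternates between $\mathbf u(\gamma)$ and $\mathbf u(-\gamma)$. So each trial costs the learner $1-\cos(\beta+\gamma)$ and the identity $1-\cos\beta$. With $\xi=2\eta/(2+\eta)$, the ratio of these losses tends to $(1+\xi/2)^2\ge1+\xi$ as $\gamma\to0$. The supremum of the regret is therefore at least
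$$\frac n{2\eta}+\xi L=\frac n{2\xi}+\xi L-\frac n4\ge\sqrt{2nL}-\frac n4.\qquad\blacksquare$$

### 2.6 Sampling a Rotation with a Given Mean Prediction.

As observed in [HKW16], a learner that has seen $\mathbf x$ can make $\mathbf E[\mathbf R\mathbf x]$ equal to any $\mathbf w$ with $\|\mathbf w\|\le1$. One way is to take a unit vector $\mathbf v\perp\mathbf w$ and let $\mathbf u=\mathbf w\pm\sqrt{1-\|\mathbf w\|^2}\,\mathbf v$ with a fair random sign. If $\mathbf u=\mathbf x$, output the identity. Otherwise output the reflection with normal $\mathbf x-\mathbf u$, followed by a reflection whose normal is orthogonal to $\mathbf u$. This is a rotation taking $\mathbf x$ to $\mathbf u$, and it can be written down in $O(n^2)$ time. Its expected loss on $(\mathbf x,\mathbf y)$ is $1-\mathbf w^\top\mathbf y$.

## 3 Algorithm and Analysis

The algorithm keeps $\mathbf S_t$ and a positive definite matrix $\mathbf A_t$. Its mean prediction is $\mathbf S_{t-1}\mathbf A_{t-1}^{-1}\mathbf x_t$, shortened to unit length if necessary.

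---

**Algorithm 1** Reweighted least squares for rotations, with parameter $\varepsilon\in(0,1]$

Set $\mathbf S_0=\mathbf 0$ and $\mathbf A_0=\theta_0\mathbf I$. For $t=1,2,\dots$:

1. Receive $\mathbf x_t$. Compute $\theta=1/(\mathbf x_t^\top\mathbf A_{t-1}^{-1}\mathbf x_t)$, $\ \mathbf z=\theta\,\mathbf S_{t-1}\mathbf A_{t-1}^{-1}\mathbf x_t$ and $s=\|\mathbf z\|$.
2. Let $\mathbf w_t=\mathbf z/\max\{\theta,s\}$. Play a random rotation $\mathbf R_t$ with $\mathbf E[\mathbf R_t\mathbf x_t]=\mathbf w_t$.
3. Let $\theta'=\max\{\theta,\ \min\{s,(s+1)/a\}\}$ and $\mathbf A_t=\mathbf A_{t-1}+(\theta'-\theta)\mathbf x_t\mathbf x_t^\top$.
4. Receive $\mathbf y_t$ and let $\mathbf S_t=\mathbf S_{t-1}+\mathbf y_t\mathbf x_t^\top$.

---

Maintaining $\mathbf A_t^{-1}$ by the Sherman–Morrison formula gives $O(n^2)$ time per trial. The function $\Psi$ appears only in the analysis.

**Theorem 8** *On every sequence and for every orthogonal matrix $\mathbf R^\star$, Algorithm 1 satisfies*
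$$\mathbf E\Big[\sum_{t=1}^TL_t(\mathbf R_t)\Big]=\sum_{t=1}^T(1-\mathbf w_t^\top\mathbf y_t)\ \le\ (1+\varepsilon)\sum_{t=1}^TL_t(\mathbf R^\star)+n\,b(\varepsilon).$$

Theorem 1 follows by choosing $\varepsilon$ to attain the infimum in (1) for $\lambda=L/n$. We check at the end of Section 4 that the infimum is attained.

**Proof:** Since $\theta'\ge\theta$ in every trial, we always have $\mathbf A_t\succeq\theta_0\mathbf I$ and hence $\theta\ge\theta_0$. Define the potential
$$\Phi_t=\tfrac12\mathrm{Tr}(\mathbf S_t\mathbf A_t^{-1}\mathbf S_t^\top)+\mathrm{Tr}\,\Psi(\mathbf A_t).$$
Then $\Phi_0=nb(\varepsilon)$. By (2) and the inequality $\|\mathbf S_T\mathbf A_T^{-1/2}-a\mathbf R^\star\mathbf A_T^{1/2}\|_F^2\ge0$,
$$\Phi_T\ \ge\ \tfrac12\mathrm{Tr}(\mathbf S_T\mathbf A_T^{-1}\mathbf S_T^\top)+\tfrac{a^2}2\mathrm{Tr}\,\mathbf A_T\ \ge\ a\,\mathbf S_T\bullet\mathbf R^\star .$$
Fix a trial $t$, and let
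$$\Delta=\frac{\|\mathbf z+\mathbf y_t\|^2}{2\theta'}-\frac{s^2}{2\theta}+\Psi(\theta')-\Psi(\theta).$$
We will show that
$$\Phi_t-\Phi_{t-1}\le\Delta\tag{4}$$
and
$$\Delta\le\mathbf w_t^\top\mathbf y_t+\varepsilon.\tag{5}$$
Summing over the trials then gives
$$a\Big(T-\sum_tL_t(\mathbf R^\star)\Big)\le nb(\varepsilon)+\sum_t\mathbf w_t^\top\mathbf y_t+\varepsilon T,$$
which is the stated bound because $a=1+\varepsilon$.

*Proof of (4).* Write $\mathbf x,\mathbf y,\mathbf S,\mathbf A$ for $\mathbf x_t,\mathbf y_t,\mathbf S_{t-1},\mathbf A_{t-1}$. For $\tau\ge0$ let $\mathbf B_\tau=\mathbf A+\tau\mathbf x\mathbf x^\top$. The Sherman–Morrison formula gives
$$\mathbf B_\tau^{-1}=\mathbf A^{-1}-\frac{\tau\theta}{\theta+\tau}\mathbf A^{-1}\mathbf x\mathbf x^\top\mathbf A^{-1},\qquad\mathbf B_\tau^{-1}\mathbf x=\frac{\theta\,\mathbf A^{-1}\mathbf x}{\theta+\tau},\qquad\mathbf x^\top\mathbf B_\tau^{-1}\mathbf x=\frac1{\theta+\tau}.$$
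Taking $\tau=\theta'-\theta$, we obtain
$$\mathrm{Tr}(\mathbf S_t\mathbf A_t^{-1}\mathbf S_t^\top)-\mathrm{Tr}(\mathbf S\mathbf A^{-1}\mathbf S^\top)=-\frac{\theta'-\theta}{\theta\theta'}s^2+\frac{2\mathbf z^\top\mathbf y+1}{\theta'}=\frac{\|\mathbf z+\mathbf y\|^2}{\theta'}-\frac{s^2}\theta .$$
The squared coordinates of $\mathbf x$ in an eigenbasis of $\mathbf B_\tau$ sum to one. So Lemma 5 and Jensen's inequality give
$$\frac d{d\tau}\mathrm{Tr}\,\Psi(\mathbf B_\tau)=\mathbf x^\top\Psi'(\mathbf B_\tau)\mathbf x=\tfrac12\mathbf x^\top G(\mathbf B_\tau^{-1})\mathbf x\le\tfrac12G(\mathbf x^\top\mathbf B_\tau^{-1}\mathbf x)=\Psi'(\theta+\tau).$$
Integrating over $0\le\tau\le\theta'-\theta$ yields $\mathrm{Tr}\,\Psi(\mathbf A_t)-\mathrm{Tr}\,\Psi(\mathbf A)\le\Psi(\theta')-\Psi(\theta)$. This proves (4).

*Proof of (5).* Note that $s\le(s+1)/a$ if and only if $s\le1/\varepsilon$.

Case 1: $s\le\theta$. Then $\theta'=\theta$ and $\mathbf w_t=\mathbf z/\theta$. Hence $\Delta-\mathbf w_t^\top\mathbf y=1/(2\theta)\le\varepsilon$.

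Case 2: $\theta<s\le1/\varepsilon$. Then $\theta'=s$ and $\mathbf w_t=\mathbf z/s$. By (2),
$$\Delta-\mathbf w_t^\top\mathbf y=K(\theta,s)+\varepsilon+\Psi(s)-\Psi(\theta)\le\varepsilon .$$

Case 3: $s>\max\{\theta,1/\varepsilon\}$. Then $\mathbf w_t=\mathbf z/s$ and $\theta'=\max\{\theta,(s+1)/a\}<s$. The coefficient of $\mathbf z^\top\mathbf y$ in $\Delta-\mathbf w_t^\top\mathbf y$ is $1/\theta'-1/s>0$. Since $\mathbf z^\top\mathbf y\le s$,
$$\Delta-\mathbf w_t^\top\mathbf y\le\Big[\frac{(s+1)^2}{2\theta'}+\Psi(\theta')\Big]-\Big[\frac{s^2}{2\theta}+\Psi(\theta)\Big]-1 .$$
If $\theta'=\theta$, then $\theta\ge(s+1)/a$, and the right side is $(2s+1)/(2\theta)-1\le\varepsilon$. Otherwise $\theta'=(s+1)/a>1/\varepsilon$, and the first bracket equals $a(s+1)$. The second bracket is at least $s^2/(2\theta)+a^2\theta/2\ge as$. So the right side is again at most $a-1=\varepsilon$. ■

## 4 Lower Bound

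The adversary runs a schedule in $n-1$ directions. The remaining dimension always supplies a vector orthogonal to all columns of $\mathbf S_t$, and it also makes the determinant constraint harmless.

**Claim 9** *Let $k=n-1$, and let a schedule have cost $\ell$ and reward $r$. For every algorithm there is a sequence with budget $k\ell$ on which the expected regret is at least $kr-\frac12$.*

**Proof of Theorem 2.** By Lemma 6, choose $\varepsilon$ with $\ell(\varepsilon)=L/k$. Then $r(\varepsilon)=\varepsilon L/k+b(\varepsilon)\ge f(L/k)$, and Claim 9 gives the first inequality. The second holds because $f$ is nondecreasing and at least one. ■

**Proof of Claim 9:** We construct a random sequence, independent of the algorithm. All instances lie in the span $E$ of $\mathbf e_1,\dots,\mathbf e_k$. Thus $\mathbf S_{t-1}$ has rank less than $n$, and we can choose a unit vector $\mathbf u_t$, determined by the past examples, with $\mathbf S_{t-1}^\top\mathbf u_t=\mathbf 0$. Let $\xi_1,\xi_2,\dots$ be independent fair signs.

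*First phase.* Let $N=\lfloor ks_1^2\rfloor\ge k$. There are unit vectors $\mathbf x_1,\dots,\mathbf x_N\in E$ such that $\sum_t\mathbf x_t\mathbf x_t^\top$ is $N/k$ times the projection onto $E$. Indeed, Horn's theorem [Hor54] says that a real symmetric matrix with prescribed diagonal and spectrum exists whenever the spectrum majorizes the diagonal. So some $N\times N$ symmetric matrix has unit diagonal, $k$ eigenvalues $N/k$, and all other eigenvalues zero. Factor it as $\mathbf X^\top\mathbf X$ with $\mathbf X\in\mathbb R^{k\times N}$, and take the columns of $\mathbf X$.

Present these instances with $\mathbf y_t=\xi_t\mathbf u_t$. The learner's expected loss is 1 in each trial. Also $\mathbf S_t^\top\mathbf S_t=\mathbf S_{t-1}^\top\mathbf S_{t-1}+\mathbf x_t\mathbf x_t^\top$. Hence the first $k$ columns of $\mathbf S_N$ are orthogonal and have length $\tilde s_1=\sqrt{N/k}\ge1$, and the last column is zero.

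*Second phase.* For $j=1,\dots,m$, make a pass over $i=1,\dots,k$ and present
$$\mathbf x_t=\mathbf e_i,\qquad\mathbf y_t=c_j\,\frac{\mathbf S_{t-1}\mathbf e_i}{\|\mathbf S_{t-1}\mathbf e_i\|}+\xi_t\sqrt{1-c_j^2}\;\mathbf u_t .$$
The vector $\mathbf y_t$ has unit length, and its conditional mean has length $c_j$. So the learner's expected loss is at least $1-c_j$. The columns remain orthogonal, and pass $j$ changes their common length from $\tilde s_j$ to $\tilde s_{j+1}=(\tilde s_j^2+2c_j\tilde s_j+1)^{1/2}$.

*The best rotation.* There are $T=N+km$ trials. The normalized first $k$ columns of $\mathbf S_T$ can be completed to a rotation, so $\max_{\mathbf R\in\mathcal{SO}(n)}\mathbf S_T\bullet\mathbf R=k\tilde s_{m+1}$ for every outcome of the signs.

Let $\gamma=ks_1^2-N\in[0,1)$. For $c\in[0,1]$, the map $s\mapsto\sqrt{s^2+2cs+1}$ is increasing and 1-Lipschitz on $s\ge0$. Therefore
$$0\le k(s_{m+1}-\tilde s_{m+1})\le k(s_1-\tilde s_1)=\frac\gamma{s_1+\tilde s_1}\le\frac\gamma2 .$$
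The loss of the best rotation is thus always
$$T-k\tilde s_{m+1}\le k\ell-\gamma+\gamma/2\le k\ell .$$
The expected regret is at least $k\tilde s_{m+1}-k\sum_jc_j\ge kr-\frac12$. Some fixed choice of the signs achieves at least this average. ■

We record two consequences for the scalar problem. Apply Claim 9 to the schedule of a parameter $\varepsilon'$, against Algorithm 1 with parameter $\varepsilon$. Theorem 8 gives
$$(n-1)r(\varepsilon')-\tfrac12\le\varepsilon(n-1)\ell(\varepsilon')+nb(\varepsilon).$$
Dividing by $n$ and letting $n\to\infty$, we get
$$\varepsilon'\ell(\varepsilon')+b(\varepsilon')\le\varepsilon\,\ell(\varepsilon')+b(\varepsilon)\qquad\text{for all }\varepsilon,\varepsilon'\in(0,1].$$
So for $\lambda=\ell(\varepsilon')$ the infimum in (1) is attained at $\varepsilon'$, and by Lemma 6 this covers every $\lambda\ge0$. Since $\ell(\varepsilon')\ge0$, the inequality also shows that $b$ is nonincreasing.

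## 5 Conclusions

The minimax regret of learning rotations with loss budget $L$ is $nf(L/n)$ up to a relative error of at most $3/(2n)$, and this bound is achieved in quadratic time per trial. The same proofs apply to learning over the full orthogonal group.

Two questions remain. For fixed $n$, our bounds leave the gap between dimensions $n-1$ and $n$. Also, our learner uses $\mathbf x_t$ to choose $\mathbf R_t$, as the protocol allows. In the harder variant mentioned in [HKW10a], the rotation is chosen before $\mathbf x_t$ is shown. Theorem 2 still holds there, but we do not know whether $nf(L/n)$ is achievable.

## A Solution of the Scalar Problem

Let $\Psi_k(\theta)$ be the largest value of a chain from $\theta$ with at most $k$ steps. Then $\Psi_0(\theta)=a^2\theta/2$ and $\Psi_k\le\Psi_{k+1}$, and all these functions agree for $\theta>1/\varepsilon$. For $\theta_0\le\theta\le1/\varepsilon$,
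$$\Psi_{k+1}(\theta)=\max\Big\{\Psi_0(\theta),\ \max_{\theta\le s\le1/\varepsilon}F(s)\Big\},\qquad F(s)=K(\theta,s)+\Psi_k(s).\tag{6}$$
When $\Psi_k$ is differentiable, define on $(0,2\varepsilon]$
$$G_k(\nu)=2\Psi_k'(1/\nu),\qquad P_k(\nu)=\frac{1+G_k(\nu)-\nu^2}2,\qquad Q_k(\nu)=\nu P_k(\nu).$$

**Claim 10** *For every $k\ge0$:*

*(i) $\Psi_k$ is continuously differentiable on $[\theta_0,\infty)$ and equals $\Psi_0$ on $[\theta_*,\infty)$, and $G_k$ is concave.*

*(ii) $Q_k$ is strictly concave. For $\mu\in[a\varepsilon,2\varepsilon]$, the equation $Q_k(\nu)=\mu$ has a root in $[\varepsilon,\mu]$. Let $\nu_k(\mu)$ be the smallest such root. With $\theta=1/\mu$ and $s=1/\nu_k(\mu)$,*
$$\Psi_{k+1}(\theta)=K(\theta,s)+\Psi_k(s),\qquad\frac s\theta=P_k(1/s)=\sqrt{G_{k+1}(1/\theta)}.\tag{7}$$

**Proof:** Statement (i) holds for $k=0$. We assume (i) for $k$, and prove (ii) for $k$ and (i) for $k+1$.

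The concave function $G_k$ equals $a^2$ on $(0,a\varepsilon]$, so it is nonincreasing. Hence $P_k$ is strictly concave and strictly decreasing, with $P_k(\varepsilon)=a$ and $Q_k(\varepsilon)=a\varepsilon$. For $u\ne v$ and $0<\tau<1$, strict concavity of $P_k$ gives
$$Q_k(\tau u+(1-\tau)v)>\tau Q_k(u)+(1-\tau)Q_k(v)-\tau(1-\tau)(u-v)\big(P_k(u)-P_k(v)\big).$$
Since $(u-v)(P_k(u)-P_k(v))\le0$, the function $Q_k$ is strictly concave.

We use two facts about the objective in (6):
$$F'(s)=s\big(Q_k(1/s)-1/\theta\big),\qquad F(\theta)=\Psi_k(\theta)+\frac1{2\theta}-\varepsilon.\tag{8}$$

*Step 1: $\theta_*\le\theta\le1/\varepsilon$.* Here $Q_k(\varepsilon)\ge1/\theta$. By concavity of $Q_k$, the set where $F'\ge0$ is an interval containing $1/\varepsilon$. So $F$ attains its maximum at an endpoint. We have $F(\theta)\le\Psi_k(\theta)=\Psi_0(\theta)$, and by the AM–GM inequality,
$$F(1/\varepsilon)=\frac a\varepsilon-\frac1{2\varepsilon^2\theta}\le\frac{a^2\theta}2,$$
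with equality at $\theta=\theta_*$. Thus $\Psi_{k+1}=\Psi_0$ on $[\theta_*,\infty)$, and $s=1/\varepsilon$ attains the value $\Psi_{k+1}(\theta_*)$. If $\varepsilon=1$, then $\theta_0=\theta_*$ and we are done. From now on assume $\varepsilon<1$.

*Step 2: $\theta_0<\theta<\theta_*$.* The point $s=a\theta$ is feasible, and
$$F(a\theta)\ge K(\theta,a\theta)+\Psi_0(a\theta)=\Psi_0(\theta)+\frac{(1-a\varepsilon\theta)^2}{2a\theta}.$$
Therefore $\Psi_{k+1}(\theta)=\max F$. The maximum is not at $s=\theta$, because $F(\theta)<\Psi_k(\theta)\le\Psi_{k+1}(\theta)$. It is not at $s=1/\varepsilon$, because $F'(1/\varepsilon)<0$.

So a maximizer is interior, and its reciprocal is a root of $Q_k(\nu)=1/\theta$. There are at most two roots. If there are two, then $Q_k-1/\theta$ changes sign from positive to negative at the larger one. By (8), an interior point corresponding to that root is a strict local minimum of $F$. Hence the maximizer is $s(\theta)=1/\nu_k(1/\theta)$, and $\varepsilon<\nu_k(1/\theta)<1/\theta$.

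This holds for all $1/\theta\in(a\varepsilon,2\varepsilon)$, so the maximum of $Q_k$ on $[\varepsilon,2\varepsilon]$ is at least $2\varepsilon$. The function $\nu_k$ is the inverse of the increasing branch of $Q_k$. It is therefore defined, continuous and strictly increasing on the closed interval $[a\varepsilon,2\varepsilon]$, with $\nu_k(a\varepsilon)=\varepsilon$ and $\nu_k(\mu)\le\mu$.

*Step 3: the derivative.* For $\tilde\theta$ near $\theta\in(\theta_0,\theta_*)$, each of the two maximizers is feasible for the other problem. So
$$K(\tilde\theta,s(\theta))-K(\theta,s(\theta))\le\Psi_{k+1}(\tilde\theta)-\Psi_{k+1}(\theta)\le K(\tilde\theta,s(\tilde\theta))-K(\theta,s(\tilde\theta)).$$
By continuity of $s(\cdot)$, we get $\Psi_{k+1}'(\theta)=s(\theta)^2/(2\theta^2)$. This derivative extends continuously to $\theta_0$ and tends to $a^2/2$ at $\theta_*$. The function $\Psi_{k+1}$ is continuous by (6) and Step 1, so it is continuously differentiable on $[\theta_0,\infty)$. The equation $Q_k(1/s)=1/\theta$ says that $P_k(1/s)=s/\theta$. Thus (7) holds on $(\theta_0,\theta_*)$, and by continuity also at the endpoints.

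*Step 4: concavity.* For $\mu\in[a\varepsilon,2\varepsilon]$, let $p=P_k(\nu_k(\mu))\ge1$ and $g=G_{k+1}(\mu)=p^2$. Both are continuous and strictly decreasing in $\mu$. On the range of $p$, the inverse $H$ of $P_k$ is continuous, positive, concave and decreasing. It is therefore an infimum of affine functions $A-Bp$ with $B\ge0$ and $A>0$. Consequently
$$\mu=pH(p)=\inf_{(A,B)}\big(A\sqrt g-Bg\big)$$
is a concave function of $g$. The inverse of a strictly decreasing concave function is concave, so $G_{k+1}$ is concave and decreasing on $[a\varepsilon,2\varepsilon]$. It is continuous, and it is constant on $(0,a\varepsilon]$. Hence it is concave on $(0,2\varepsilon]$. ■

**Proof of Lemma 5:** Start at a point of $[\theta_0,\theta_*]$ and follow the maximizers in (7) until $k$ steps have been used or the current point exceeds $\theta_*$. This gives a chain attaining $\Psi_k$.

For any three consecutive points $\theta,s,s'$ of this chain, (7) provides an index $i$ with $s/\theta=P_i(1/s)$ and $(s'/s)^2=G_i(1/s)$. By the definition of $P_i$,
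$$s'^2=s^2+2cs+1,\qquad\text{where }c=s\Big(\frac s\theta-1\Big)\in[0,1].\tag{9}$$
The bounds on $c$ hold because $s\le1/\varepsilon$ and $1\le s/\theta\le P_i(\varepsilon)=a$.

So every step after the first raises the square of the current point by at least one, and the chain has at most $1+\varepsilon^{-2}$ steps. It follows that $\Psi=\Psi_k$ for all $k\ge1+\varepsilon^{-2}$. The lemma now follows from Claim 10(i). ■

**Proof of Lemma 6:** Take $k\ge1+\varepsilon^{-2}$ and drop the index from $G_k,Q_k,\nu_k$. Define
$$\sigma(\theta)=\begin{cases}1/\nu(1/\theta)&\text{if }\theta_0\le\theta\le\theta_*,\\ \min\{a\theta,\theta+1\}&\text{if }\theta\ge\theta_*.\end{cases}$$
Both formulas give $1/\varepsilon$ at $\theta_*$. Let $s_0=\theta_0$ and $s_{j+1}=\sigma(s_j)$, and let $m$ be the first index with $s_m>\theta_*$. As above, $1\le m\le1+\varepsilon^{-2}$, and the chain $s_0,\dots,s_m$ has value $b(\varepsilon)$.

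Since $\theta_*<s_m\le1/\varepsilon$, we have $s_{m+1}=as_m=s_m\sqrt{G(1/s_m)}$. Hence (9) applies to $(s_{j-1},s_j,s_{j+1})$ for every $1\le j\le m$. It gives numbers $c_j\in[0,1]$ satisfying the recursion in (3).

*We have $s_1\ge1$.* For $\varepsilon\le\frac12$ this follows from $s_1\ge\theta_0$. For $\varepsilon>\frac12$, let $v=\min\{1,a\varepsilon\}\in[\varepsilon,2\varepsilon]$, so that $G(v)=a^2$. It suffices to show $Q(v)\ge2\varepsilon$, because then $1/s_1=\nu(2\varepsilon)\le v\le1$. If $v=1$, then $Q(v)=a^2/2\ge2\varepsilon$. Otherwise $\frac32<a<\frac53$ and
$$Q(v)=\frac\varepsilon2\,(a+2a^4-a^5).$$
The polynomial in parentheses is concave on $[\frac32,\frac53]$. Its values at the endpoints are $129/32$ and $1030/243$, both greater than 4. So $s_1,c_1,\dots,c_m$ form a schedule.

*Its reward.* By (3), $-c_j=\frac{s_j}2+\frac1{2s_j}-\frac{s_{j+1}^2}{2s_j}$. Also $\varepsilon s_1^2=s_1^2/(2s_0)$. Therefore
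$$r-\varepsilon\ell=as_{m+1}-\varepsilon s_1^2-\varepsilon m-\sum_{j=1}^mc_j=\sum_{j=1}^mK(s_{j-1},s_j)+as_{m+1}-\frac{s_{m+1}^2}{2s_m}.$$
The last two terms sum to $a^2s_m/2$, so $r-\varepsilon\ell=b(\varepsilon)$.

*Every cost occurs.* We show by induction on $k$ that $G_k(\mu)$ and $\nu_k(\mu)$ are jointly continuous in $(\varepsilon,\mu)$ on their domains. This is clear for $G_0=a^2$.

Suppose it holds for $G_k$, and hence for $Q_k$. Let $(\varepsilon_i,\mu_i)\to(\varepsilon,\mu)$, and let $\bar\nu$ be a limit point of the corresponding smallest roots. Then $\bar\nu\in[\varepsilon,\mu]$, $Q_k(\bar\nu)=\mu$, and $Q_k\le\mu$ on $(\varepsilon,\bar\nu)$. Strict concavity excludes a root in $[\varepsilon,\bar\nu)$, so $\bar\nu=\nu_k(\mu)$. Thus $\nu_k$ is jointly continuous. So is $G_{k+1}(\mu)$, which equals $(\mu/\nu_k(\mu))^2$ for $\mu\ge a\varepsilon$ and $a^2$ for $\mu\le a\varepsilon$.

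On a small neighborhood of a given $\varepsilon$, a single $k\ge1+\varepsilon^{-2}$ can be used throughout. Hence $\sigma$ is jointly continuous in $(\varepsilon,\theta)$, and each $s_j$ is continuous in $\varepsilon$. Since $s_{m+1}>1/\varepsilon$, we have $s_{j+1}=s_j+1$ for all $j>m$. Consequently $\ell(\varepsilon)=s_1^2+k-s_{k+1}$, which is continuous in $\varepsilon$.

For $\varepsilon=1$ we have $m=1$, $s_1=1$ and $s_2=2$, so $\ell(1)=0$. As $\varepsilon\to0$, we have $s_1\ge\theta_0\to\infty$ and $\ell(\varepsilon)\ge s_1^2-s_1\to\infty$. The intermediate value theorem finishes the proof. ■

## B Proof of Proposition 3

As an infimum of increasing affine functions, $f$ is nondecreasing and concave. The chain with no steps gives
$$b(\varepsilon)\ge\frac{a^2}{4\varepsilon}=\frac1{4\varepsilon}+\frac12+\frac\varepsilon4,\tag{10}$$
and so $f(\lambda)\ge\frac12+\sqrt{\lambda+1/4}$. Lemma 5 gives $b(1)=1$, and so $f(\lambda)\le1+\lambda$.

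With $d_j=s_j-s_{j-1}$, the value of a chain from $\theta_0$ can be rewritten as
$$\frac{a^2}{4\varepsilon}+\sum_{j=1}^m\Big[\Big(\varepsilon+\frac{\varepsilon^2}2\Big)d_j-\Big(\varepsilon-\frac1{2s_j}+\frac{d_j^2}{2s_{j-1}}\Big)\Big].\tag{11}$$
For every $u\in[s_{j-1},s_j]$,
$$\varepsilon-\frac1{2s_j}+\frac{d_j^2}{2s_{j-1}}\ge\frac{(2\varepsilon u-1)+d_j^2}{2u}\ge d_j\,\frac{\sqrt{2\varepsilon u-1}}u .$$
So the $j$-th term of (11) is at most the integral of $\varepsilon+\varepsilon^2/2-\sqrt{2\varepsilon u-1}/u$ over $[s_{j-1},s_j]$. This integrand is nonnegative. Substituting $v=\sqrt{2\varepsilon u-1}$, its integral over all of $[\theta_0,1/\varepsilon]$ is
$$\frac12+\frac\varepsilon4-\int_0^1\frac{2v^2}{1+v^2}\,dv=\frac{\pi-3}2+\frac\varepsilon4 .$$
Hence
$$b(\varepsilon)\le\frac1{4\varepsilon}+\frac\pi2-1+\frac\varepsilon2.\tag{12}$$
The choice $\varepsilon=(4\lambda+2)^{-1/2}$ gives $f(\lambda)\le\sqrt{\lambda+1/2}+\pi/2-1$. For $\lambda\ge1$ this is at most $\sqrt\lambda+\frac14+\frac\pi2-1<\sqrt\lambda+1$. For $\lambda\le1$ we have $1+\lambda\le1+\sqrt\lambda$. This proves the displayed bounds.

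For the asymptotic lower bound, take the chain $s_j=(1+\varepsilon^2j^2)/(2\varepsilon)$ for $0\le j\le\lfloor1/\varepsilon\rfloor$. With $v=\varepsilon j$, the $j$-th term of (11) is
$$\varepsilon\Big(v-\frac{2v^2}{1+v^2}\Big)+O(\varepsilon^2).$$
Comparing the Riemann sum with its integral, these terms total $(\pi-3)/2+O(\varepsilon)$. Thus $b(\varepsilon)\ge\frac1{4\varepsilon}+\frac\pi2-1-C\varepsilon$ for all $\varepsilon\in(0,1]$ and an absolute constant $C$. For $\lambda\ge C$ it follows that $f(\lambda)\ge\sqrt{\lambda-C}+\frac\pi2-1$. ■

## C Proof of Theorem 4

We combine copies of Algorithm 1 using Hedge [FS97]. The master's mean prediction is the weighted average of the copies' mean predictions, and it is turned into a rotation as in Section 2.6. In this appendix, the loss of the master or of a copy means its expected loss $1-\mathbf w^\top\mathbf y_t\in[0,2]$, which the learner can compute. Let $M_t$ be the master's total loss after $t$ trials.

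**The algorithm.** Trial $t$ belongs to *epoch* $i\ge0$ if $4^in\le n+M_{t-1}<4^{i+1}n$. No epoch is skipped, and the master's loss within epoch $i$ is at most $3\cdot4^in+2\le4^{i+1}n$. Two kinds of copies run in epoch $i$:

* One *short copy*, with parameter $2^{-i}$, is started afresh at the beginning of the epoch.
* One *long copy* runs for each $\varepsilon\in\{(1+\delta)^{-j}:j=0,1,\dots\}$ in the window $[\delta^22^{-i},\,2^{-i}/\delta]$. It starts in the first epoch whose window contains its parameter, and continues without restarting until the parameter leaves the window.

The number of copies is bounded by some $N=O(\delta^{-1}\log(1/\delta))$ with $N\ge2$, which gives the running time. Note that $\ln N=O(\log(1/\delta))=O(n)$. At the start of epoch $i$, Hedge is reset to uniform weights with learning rate $\eta_i=2^{-i-1}\sqrt{\ln N/n}$.

**One epoch.** Consider epoch $i$, possibly cut short at time $T$. Let $M$ be the master's loss in it, and let $A$ be the loss in it of any running copy. For $u\in[0,2]$ we have $e^{-\eta u}\le1-\eta u+\eta^2u$. Applying this to the total Hedge weight gives $-\eta_iA-\ln N\le-\eta_iM+\eta_i^2M$. Therefore
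$$M-A\le\frac{\ln N}{\eta_i}+\eta_i4^{i+1}n=2^{i+2}\sqrt{n\ln N}=:H_i.\tag{13}$$

Let $\mathbf R^\star$ be the best rotation for the whole sequence, and let $B$ be its loss in the epoch. For the short copy, Theorem 8 implies $B\ge(1-2^{-i})A-nb(2^{-i})$. With (12) and (13),
$$M-B\le2^{-i}M+H_i+nb(2^{-i})=O(2^in).\tag{14}$$
So the regret against $\mathbf R^\star$ over epochs $0,\dots,i$ together is at most $O(2^in)$.

**The whole sequence.** Let $\lambda=L/n$ and $V=nf(\lambda)$, and let $I$ be the epoch of trial $T$. We may assume $M_T>L$. Then
$$n+L\le5\cdot4^In\qquad\text{and}\qquad4^In\le n+M_T\le n+L+O(2^In).$$
Hence $2^I=\Theta(\sqrt{1+\lambda})$, and $2^In=\Theta(V)$ by Proposition 3. In particular the regret is $O(V)$. This proves the theorem when $\delta$ exceeds any fixed absolute constant, so assume that $\delta$ is sufficiently small.

Let $\varepsilon^\star$ attain the infimum in (1). By (10), $b(\varepsilon^\star)\ge\max\{1,1/(4\varepsilon^\star)\}$. Together with $f(\lambda)\le1+\sqrt\lambda$, this gives $1/(4\varepsilon^\star)\le1+\sqrt\lambda$ and $\varepsilon^\star\lambda\le\sqrt\lambda$. Since also $\varepsilon^\star\le1$, we conclude that $\varepsilon^\star=\Theta(2^{-I})$.

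Choose a grid point $\varepsilon\in[\varepsilon^\star,(1+\delta)\varepsilon^\star]$. For small enough $\delta$, its long copy is running in epoch $I$. Let $i_0$ be the epoch in which it started. If $i_0>0$, then $\varepsilon<\delta^22^{-(i_0-1)}$, and so $2^{i_0}=O(\delta^22^I)$. By (14), the regret against $\mathbf R^\star$ before epoch $i_0$ is at most $O(\delta^2V)$.

From epoch $i_0$ onward, $\mathbf R^\star$ loses at most $L$. By Theorem 8, inequality (13) and the monotonicity of $b$, the regret on these trials is at most
$$\varepsilon L+nb(\varepsilon)+\sum_{i\le I}H_i\ \le\ (1+\delta)V+O\Big(V\sqrt{\ln N/n}\Big).$$
Adding the two parts proves the theorem. ■
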